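# Semiparametric Deconvolution with an Unlinked Second Wave

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a regression with composed error $u+v$, where $v$ is Normal with unknown variance $\sigma^2$. The same units are observed twice, but the identifiers are lost and the regressors say nothing about the matching. We show that two models with the same cross-sectional law can be told apart with probability tending to one if and only if the less noisy model has infinite $\chi^2$-dependence between waves. Thus Laplace and Gamma effects are identified among all distributions of $u$, while half-Normal effects are not. If $u$ has no exponential moment, Normality of $v$ can be replaced by symmetry and an exponential moment.

We also find minimax rates for Normal noise. These require a variance in a known compact interval, a $\sqrt n$-consistent first stage, and a sufficiently wide class of distributions whose tails follow, up to constants, a given regular profile that is exponential or heavier. The mean squared error for $\sigma^2$ is then of order $1/N_n$, where $N_n$ is the order of the number of unit intervals that the sample occupies. For ordinary smooth densities we obtain the minimax rate for the density as well.

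**Keywords:** Broken Sample, Error Component, Ordinary Smooth, Minimax Rate.

**JEL Classification No.:** C14, C21, C23.

## 1 Introduction

Separating a unit effect $u$ from additive noise $v$ requires some knowledge of the noise. Stefanski and Carroll (1990) take its density as given. Horowitz and Markatou (1996) learn it from a panel, where differencing two errors of one unit removes $u$. Horrace and Parmeter (2008), building on Meister (2006), treat a cross-sectional regression with Normal noise of unknown variance. They replace the time dimension with the assumption that $u$ is *ordinary smooth*, meaning that its characteristic function lies between two multiples of $|\tau|^{-\delta}$ in modulus at high frequencies. The substitution is costly. With known variance the mean integrated squared error (MISE) is of order $(\ln n)^{1/2-\delta}$. With unknown variance their bound stalls near $(\ln n)^{-2}$, however large $\delta$ is.

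A panel differs from a cross-section in two ways: it measures each unit again, and it records which measurements belong together. This paper asks what the first is worth without the second. An industry census released in two consecutive years, with firm identifiers removed, is an example. Such data appear to be two copies of the same cross-section. However, they resemble each other more than independent samples would, and the degree of resemblance depends on the noise.

Whether that resemblance can be measured consistently depends on the tails of $u$. For Normal noise we give a necessary and sufficient condition that covers every distribution of $u$. For densities with tails $\exp(-\gamma|z|\sqrt{\ln|z|})$, the model is identified if $\gamma\sigma<\sqrt2$ and is not if $\gamma\sigma>\sqrt2$. The exponential and half-Normal specifications of stochastic frontier analysis lie on opposite sides of this boundary.

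We then construct a variance estimator from regression residuals. Suppose that the variance lies in a known compact interval and that the tails follow a known regular profile, exponential or heavier. Then the second wave is worth, in order, one linked pair for each unit interval occupied by the data. With polynomial tails this removes the $(\ln n)^{-2}$ barrier and restores the known-variance rate. With exponential tails the barrier remains. Throughout, our negative results assume that the regressors do not reveal the links.

Section 2 places the problem in the literature. Section 3 contains the model, the estimators and the results, and Section 4 works out leading cases. Section 5 concludes. Proofs are in the appendix.

## 2 Repeated and Broken Samples – The State of the Art

Optimal deconvolution rates with known noise are due to Fan (1991). Butucea and Matias (2005) and Meister (2006) estimate an unknown noise level from one sample, at logarithmic rates, using a lower bound on the characteristic function of $u$. Li and Vuong (1998), Delaigle, Hall and Meister (2008) and Capitao-Miniconi, Gassiat and Lehéricy (2024) use repeated measurements, and all of them need the links. Unlinked and shuffled regression are connected to deconvolution by Rigollet and Weed (2019) and Durot and Mukherjee (2024), who estimate a regression function rather than the noise.

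Paired data whose pairing has been lost form a *broken sample*. DeGroot and Goel (1980) and Chan and Loh (2001) study the bivariate Normal case. Bai and Hsing (2005) give conditions under which dependence cannot be detected consistently, and show by example that it sometimes can. Jiao, Wu and Xu (2025) characterize when a known joint law can be distinguished from independence, in terms of $\chi^2$-information and maximal correlation. We take the $\chi^2$ criterion and the second-moment bound (11) from this line of work. Our problem compares two *dependent* laws, and our rates are uniform over an unknown distribution of $u$. We know of no earlier minimax rates for deconvolution from a broken sample.

Two other ideas are borrowed. Learning the size of random displacements from successive counts, without tracking individuals, goes back to Smoluchowski's work on Brownian particles (see Chandrasekhar, 1943). Our basic statistic is a weighted version of the kernel two-sample statistic of Anderson, Hall and Titterington (1994).

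## 3 The unlinked convolution problem

The model is

$$y_{js}=m(x_{js};\beta)+\varepsilon_{js},\qquad \varepsilon_{js}=u_j+v_{js},\qquad j=1,\dots,n,\quad s=1,2. \tag{1}$$

Any intercept is absorbed in $u$. In each wave $s$ the records $(x_{js},y_{js})$ are reported in a uniformly random order, independently across waves. We write $\varphi_a$ for the $N(0,a)$ density and $h$, with a subscript, for a characteristic function or Fourier transform.

**Assumption 3.1** *The variables $x_{js}$, $u_j$ and $v_{js}$ are mutually independent, and identically distributed within each kind. The distribution of $u_j$ is $F$.*

**Assumption 3.2** *The $v_{js}$ are $N(0,\theta)$, where $\theta=\sigma^2>0$ is unknown.*

Independence of the regressors across waves prevents them from serving as identifiers. Only our negative results need it.

We begin with identification, for which we treat $\beta$ as known. Let $Q^n_{F,\theta}$ be the law of the two shuffled lists of errors. Two models are *separated* if the total variation distance between their laws tends to one, that is, if there is a consistent test between them. A model $(F,\theta)$ is *identified* if it is separated from every other $(F',\theta')$, with no restriction on $F'$. Models with different laws of $\varepsilon$ are always separated. The difficulty is that $(F,\theta)$ and $(F*\varphi_\eta,\theta-\eta)$ give the same law of $\varepsilon$ for every $\eta\in(0,\theta)$.

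For a bounded symmetric function $\kappa$, define

$$S_\kappa=\sum_{i,j}\kappa(\varepsilon_{i1},\varepsilon_{j2})-\sum_{i<j}\kappa(\varepsilon_{i1},\varepsilon_{j1})-\sum_{i<j}\kappa(\varepsilon_{i2},\varepsilon_{j2}). \tag{2}$$

This statistic does not depend on the order of either list. Its first sum contains $n$ true pairs and $n(n-1)$ false ones, and the other two sums cancel the false pairs on average.

**Lemma 3.1** *Let Assumption 3.1 hold, let $P$ be the law of $\varepsilon$, and let $\|\kappa\|$ be the norm in $L_2(P\otimes P)$. Then*

$$ES_\kappa=nE\kappa(\varepsilon_{11},\varepsilon_{12}),\qquad \operatorname{Var}S_\kappa\le nE\kappa(\varepsilon_{11},\varepsilon_{12})^2+8n^2\|\kappa\|^2 .$$

*Two models with the same $P$ are separated if the difference between their values of $E\kappa(\varepsilon_{11},\varepsilon_{12})$ is unbounded over bounded symmetric $\kappa$ with $\|\kappa\|\le1$.*

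Under Assumption 3.2, let $f_\varepsilon$ be the density of $\varepsilon$ and $f_{12}$ that of $(\varepsilon_{11},\varepsilon_{12})$. Put

$$\chi(F,\theta)=\iint\frac{f_{12}(z,z')^2}{f_\varepsilon(z)f_\varepsilon(z')}\,dz\,dz' .$$

**Theorem 3.1** *Under Assumptions 3.1 and 3.2, let $(F,\theta)$ and $(F',\theta')$ have the same $f_\varepsilon$, with $\theta<\theta'$. Then $\chi(F',\theta')\le\chi(F,\theta)$, and the two models are separated if and only if $\chi(F,\theta)=\infty$.*

In particular, every model with $\chi=\infty$ is identified. The next result translates the criterion into tail conditions.

**Corollary 3.1** *Let Assumptions 3.1 and 3.2 hold, and let $\gamma>0$.*

*(a) If $Ee^{b|u|}=\infty$ for some $b>0$, the model is identified.*

*(b) If $F$ has a density proportional to $\exp(-\gamma z\sqrt{\ln z})$ for all large $z$, and $\gamma\sigma<\sqrt2$, the model is identified.*

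*(c) Suppose that $F$ has a density with $f_u(\pm(z+s))\le f_u(\pm z)\exp(-\gamma s\sqrt{\ln z})$ for both signs, all large $z$ and all $s\ge0$. If $\gamma\sigma>\sqrt2$, the model is not identified.*

Part (a) covers the Laplace and Gamma distributions. Part (c) covers half-Normal, truncated Normal and compactly supported densities, for every $\sigma$. When the tails are heavier than exponential, the noise need not be parametric.

**Theorem 3.2** *Under Assumption 3.1, consider all models in which $v$ is symmetric about zero and $Ee^{b|v|}<\infty$ for some $b>0$. Such a model is separated from every other one if $Ee^{b|u|}=\infty$ for all $b>0$.*

We now return to Normal noise and turn to estimation. Let $\theta$ lie in a known interval $\Theta=[\theta_0,\theta_1]$, with $0<\theta_0<\theta_1$. Fix a *tail profile*, by which we mean positive numbers $q_0,q_1,\dots$ with

$$\sum_k q_k=1,\qquad \sum_k\sqrt{q_k}<\infty,\qquad |\ln(q_{k+1}/q_k)|\le B\quad\text{for some }B<\infty.$$

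The second condition follows from a finite variance, and the third makes the tails exponential or heavier.

**Assumption 3.3** *$F$ belongs to the class $\mathcal T$ of distributions with $q_k/C_3\le \Pr(k\le|u|<k+1)\le C_3q_k$ for all $k\ge0$.*

**Assumption 3.4** *$F$ belongs to the class $\mathcal F_u$ of members of $\mathcal T$ with $C_1|\tau|^{-\delta}\le|h_u(\tau)|\le C_2|\tau|^{-\delta}$ for $|\tau|\ge T$, where $\delta>1$ and $C_2>C_1>0$.*

**Assumption 3.5** *The residuals $\hat\varepsilon_{js}=y_{js}-m(x_{js};\beta_n)$ satisfy $E\min(1,\xi_n^2)\le C_4/n$ uniformly over the models considered, where $\xi_n=\max_{j,s}|\hat\varepsilon_{js}-\varepsilon_{js}|$.*

Assumption 3.3 allows one-sided $u$ and imposes no smoothness. Assumption 3.4 adds the ordinary smoothness condition of Horrace and Parmeter (2008). Assumption 3.5 holds for pooled least squares when $m$ is linear, $x$ is bounded with nonsingular covariance, and $\sum k^2q_k<\infty$.

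The effective sample size is

$$N_n=\sum_{k\ge0}\min(1,nq_k). \tag{3}$$

Up to constants, it is the expected number of intervals $[k,k+1)$ that contain some $u_j$.

To estimate $\theta$ we give each occupied interval about the same weight. Let $q(z)=q_{\lfloor|z|\rfloor}$, $w(z)=1/(1+nq(z))$ and $w_a=w*\varphi_a$, and set

$$\kappa(z,z')=e^{-(z-z')^2/(4\theta_1)}\,w_{3\theta_1}\!\Big(\frac{z+z'}2\Big),\qquad R(t)=\Big(1+\frac t{\theta_1}\Big)^{-1/2}\sum_{j=1}^n w_{3\theta_1-t/2}(\varepsilon_{j1}). \tag{4}$$

We will see that $ES_\kappa=ER(\theta)$ for every $F$, and that $R$ is strictly decreasing on $\Theta$. Let $\hat S$ and $\hat R$ be the same statistics computed from residuals. The estimator is

$$\hat\theta=\arg\min_{t\in\Theta}|\hat S-\hat R(t)|. \tag{5}$$

Under Assumption 3.4 we combine it with the device of Meister (2006). Let $\omega_n=\sqrt{\ln n/(4\theta_1)}$ and $\hat h(\tau)=n^{-1}\sum_je^{i\tau\hat\varepsilon_{j1}}$. Let $\tilde\theta$ be the point nearest to $\hat\theta$ in the interval

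$$I_n=\{t\in\Theta:\ C_1/2\le\omega_n^\delta\,e^{t\omega_n^2/2}|\hat h(\omega_n)|\le2C_2\},$$

with $\tilde\theta=\hat\theta$ if $I_n$ is empty. The density estimator is

$$\hat f_u(z)=\frac1{2\pi}\int_{-\omega_n}^{\omega_n}e^{-i\tau z+\tilde\theta\tau^2/2}\,\hat h(\tau)\,d\tau. \tag{6}$$

**Lemma 3.2** *Under Assumptions 3.1–3.3 and 3.5, $E(\hat\theta-\theta)^2\le const./N_n$, uniformly over $F\in\mathcal T$ and $\theta\in\Theta$.*

The first stage needs some care here, because (2) is a small difference between large sums. The next lemma shows that no other statistic can do better. It holds for every $F$.

**Lemma 3.3** *Let Assumptions 3.1 and 3.2 hold. There are $C$ and $\eta_0\in(0,\theta)$, depending only on $\theta$, such that for all $F$, all $n$ and $0<\eta\le\eta_0$,*

$$\mathrm{TV}\big(Q^n_{F,\theta},\,Q^n_{F*\varphi_\eta,\theta-\eta}\big)^2\le C\eta^2\sum_{k\in\mathbb Z}\min\{1,\,n\Pr\nolimits_F(k\le u<k+1)\}.$$

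In words, an interval supplies a bounded amount of information for separating these models, however many units it contains.

**Theorem 3.3** *Let Assumptions 3.1, 3.2 and 3.5 hold. Put $\ell_n=\ln\ln n$ if $\delta=5/2$ and $\ell_n=1$ otherwise. For large $n$,*

$$\sup_{F\in\mathcal T,\ \theta\in\Theta}E(\hat\theta-\theta)^2\le\frac{const.}{N_n}, \tag{7}$$

$$\sup_{F\in\mathcal F_u,\ \theta\in\Theta}E(\tilde\theta-\theta)^2\le\frac{const.}{N_n+(\ln n)^2}, \tag{8}$$

$$\sup_{F\in\mathcal F_u,\ \theta\in\Theta}E\|\hat f_u-f_u\|_{L_2}^2\le const.\Big\{(\ln n)^{1/2-\delta}+\frac{\ell_n}{N_n+(\ln n)^2}\Big\}. \tag{9}$$

*Suppose that $C_1$ is small enough and $C_2$, $C_3$ and $T$ are large enough, depending only on the profile and $\delta$. Then all three rates are minimax, even when $\beta$ is known. The term $(\ln n)^{1/2-\delta}$ remains a lower bound when the links and $\theta$ are known too.*

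## 4 Properties of the estimator in leading cases

The differences within $N$ linked pairs estimate $\theta$ with variance $2\theta^2/N$. By (7), the whole unlinked second wave is therefore worth about $N_n$ linked pairs. The table evaluates Theorem 3.3 for three profiles.

| $q_k$ proportional to | Order of $N_n$ | MSE of $\theta$ over $\mathcal T$ | MISE over $\mathcal F_u$, $\delta>5/2$ |
|---|---|---|---|
| $(k+1)^ae^{-bk}$, $b>0$ | $\ln n$ | $(\ln n)^{-1}$ | $(\ln n)^{-2}$ |
| $e^{-k^\alpha}$, $0<\alpha<1$ | $(\ln n)^{1/\alpha}$ | $(\ln n)^{-1/\alpha}$ | $(\ln n)^{-\min\{\delta-1/2,\ \max(2,1/\alpha)\}}$ |
| $(k+1)^{-1-\alpha}$, $\alpha>1$ | $n^{1/(1+\alpha)}$ | $n^{-1/(1+\alpha)}$ | $(\ln n)^{1/2-\delta}$ |

The first row contains Laplace and Gamma tails. There the second wave makes the variance estimable without ordinary smoothness, but it does not improve the rate once ordinary smoothness is assumed.

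In the second row the $(\ln n)^{-2}$ barrier is broken exactly when $\alpha<1/2$. The known-variance rate is reached exactly when $\alpha\le2/(2\delta-1)$.

In the third row the variance is estimated at a polynomial rate, and losing the identifiers does not affect the order of the MISE.

## 5 Conclusions

Measuring the same units twice can identify a composed error model even when the measurements cannot be matched. For Normal noise we have characterized when this happens, and over the classes of Section 3 we have found the minimax rates. The information comes from the range covered by the unit effects, so it is governed by their tails.

Several questions remain. The weights in (4) use the tail profile. The estimating equation, computed from the errors, is unbiased even if the profile is wrong, but we have not shown that the optimal rate can be attained without knowing it. Rates in the setting of Theorem 3.2, entry and exit between waves, and finite sample performance are also left for future work.

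## Appendix: Proofs of Lemmas and Theorems

The letters $c$ and $C$ denote positive constants that do not depend on $n$.

**Preliminaries.** Fix a base model $(F,\theta)$ with Normal noise, and write $p=f_\varepsilon$. For $-1<\rho<1$, let $p_\rho$ be the density of $(u+v_1,u+v_2)$ when $(v_1,v_2)$ is bivariate Normal with variances $\theta$ and correlation $\rho$. Both marginals are $p$. For $\rho>0$ this is the law of a true pair in the model $(F*\varphi_{\rho\theta},(1-\rho)\theta)$.

Let $K_\rho$ be the operator on $L_2(p)$ with kernel $k_\rho=p_\rho/(p\otimes p)$. For $\rho\ge0$ its squared Hilbert–Schmidt norm is the value of $\chi$ in the corresponding model. Let $H_r$ be the orthonormal Hermite polynomials and $Z$ a standard Normal variable. Define contractions $A_r:L_2(p)\to L_2(F)$ by $(A_r\psi)(u)=E[\psi(u+\sigma Z)H_r(Z)]$. Mehler's formula gives

$$K_\rho=\sum_{r\ge0}\rho^rA_r^*A_r. \tag{10}$$

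The operator $K_\rho$ fixes the constants and preserves the mean-zero functions. Let $K_\rho^\circ$ be its restriction to the latter.

Relative to $p^{\otimes2n}$, the two shuffled lists have density

$$L_\rho(\mathbf z,\mathbf z')=\frac1{n!}\sum_\pi\prod_{j=1}^nk_\rho(z_j,z'_{\pi(j)}),$$

where $\pi$ runs over permutations. This is the kernel of $K_\rho^{\otimes n}$ composed with the projection onto symmetric functions. Suppose that $K^\circ_\rho$ is Hilbert–Schmidt with singular values $s_i<1$. The singular values of the composed operator on symmetric functions are the products $s^\alpha=\prod_i s_i^{\alpha_i}$ with $|\alpha|=\sum_i\alpha_i\le n$. Hence

$$\|L_\rho\|_2^2=\sum_{|\alpha|\le n}s^{2\alpha}\le\prod_i(1-s_i^2)^{-1}. \tag{11}$$

**Proof of Lemma 3.1:**

Write $S_\kappa=\sum_j\kappa(\varepsilon_{j1},\varepsilon_{j2})+\sum_{i<j}\Delta_{ij}$, where

$$\Delta_{ij}=\kappa(\varepsilon_{i1},\varepsilon_{j2})+\kappa(\varepsilon_{i2},\varepsilon_{j1})-\kappa(\varepsilon_{i1},\varepsilon_{j1})-\kappa(\varepsilon_{i2},\varepsilon_{j2}).$$

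Both waves have marginal law $P$, so $\Delta_{ij}$ has mean zero given either unit. All terms in the decomposition are therefore uncorrelated. Since $E\Delta_{ij}^2\le16\|\kappa\|^2$, the mean and variance statements follow.

Suppose that $E\kappa(\varepsilon_{11},\varepsilon_{12})$ differs by $d$ between two models. Compare $S_\kappa$ with the midpoint of its two means. By Chebyshev's inequality, the sum of the error probabilities has upper limit at most $64\|\kappa\|^2/d^2$, which can be made arbitrarily small. ∎

**Proof of Theorem 3.1:**

Equality of the marginals gives $F=F'*\varphi_{\theta'-\theta}$. Take $(F',\theta')$ as base model and $\rho=1-\theta/\theta'$. The two models have operators $K_0$ and $K_\rho$. By (10), $0\le K_0\le K_\rho$, which gives the inequality for $\chi$.

*Sufficiency.* We claim that if $D=k_\rho-k_0$ lies in $L_2(p\otimes p)$, then $\chi(F,\theta)<\infty$. In that case $K_\rho-K_0$ is Hilbert–Schmidt. It dominates $\rho A_1^*A_1$ and $\rho^2A_2^*A_2$, so $A_1$ and $A_2$ have finite Schatten 4-norms. Since $H_1(z)=z$ and $H_2(z)=(z^2-1)/\sqrt2$,

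$$1=\frac{2z}{1+z^2}H_1(z)-\frac{\sqrt2}{1+z^2}H_2(z)=\int e^{isz}\Big\{-i\operatorname{sgn}(s)H_1(z)-\frac{H_2(z)}{\sqrt2}\Big\}e^{-|s|}\,ds .$$

Insert this identity, at $z=Z$, in the definition of $A_0$. Let $M_s$ denote multiplication by $\exp(is\,\cdot/\sqrt{\theta'})$, which is unitary on both $L_2(p)$ and $L_2(F')$. We obtain

$$A_0=\int M_{-s}\Big\{-i\operatorname{sgn}(s)A_1-\frac{A_2}{\sqrt2}\Big\}M_s\,e^{-|s|}\,ds .$$

By the triangle inequality $A_0$ has finite Schatten 4-norm. Thus $K_0=A_0^*A_0$ is Hilbert–Schmidt, and so is $K_\rho$. This proves the claim.

If $\chi(F,\theta)=\infty$, it follows that $D\notin L_2(p\otimes p)$. For $\kappa=D\,1\{|D|\le M\}$, the two values of $E\kappa(\varepsilon_{11},\varepsilon_{12})$ differ by $\|\kappa\|^2$, and $\|\kappa\|\to\infty$ as $M\to\infty$. Lemma 3.1, applied to $\kappa/\|\kappa\|$, gives separation.

*Necessity.* Let $\chi(F,\theta)<\infty$, so that both operators are Hilbert–Schmidt. An eigenfunction $\psi$ with eigenvalue one satisfies $\psi(\varepsilon_{11})=\psi(\varepsilon_{12})$ almost surely, so it is constant because $f_{12}>0$. Thus (11) applies to both models, with a finite bound.

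For either model the spectral expansion reads

$$L=\sum_{|\alpha|\le n}s^\alpha U_\alpha(\mathbf z)U_\alpha(\mathbf z'),\qquad U_\alpha(\mathbf z)=\binom n{|\alpha|}^{-1/2}\sum_{J\subset\{1,\dots,n\},\ |J|=|\alpha|}g_\alpha(\mathbf z_J).$$

Here the $U_\alpha$ are orthonormal, and $g_\alpha$ is a normalized symmetrized product of mean-zero eigenfunctions, which does not depend on $n$. On symmetric, completely degenerate kernels of a given order, the map $g\mapsto U$ is an $L_2$ isometry. Bounded kernels of this kind are dense. For them $EU^4$ is bounded in $n$, since a product of four terms has mean zero unless every index occurs at least twice.

Now truncate the expansion and approximate the finitely many remaining kernels by bounded ones. This shows that $L$ is arbitrarily close in $L_2$, uniformly in $n$, to a sequence bounded in $L_4$. Hence $L_0^2$, $L_\rho^2$ and $L_0L_\rho$ are uniformly integrable under $p^{\otimes2n}$.

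If the models were separated, then $E\min(L_0,L_\rho)\to0$. Since $E\max(L_0,L_\rho)\le2$, the product $L_0L_\rho$ would tend to zero in probability, and therefore in mean. But $EL_0L_\rho$ is the trace of a product of two positive semidefinite operators that both fix the constants, so it is at least one. This is a contradiction. ∎

**Proof of Corollary 3.1:**

(a) We use a construction that does not require Normality. Suppose that $Ee^{b'|u|}=\infty$ for some $b'\in(0,b)$. The same then holds for $\varepsilon$, so $P[k,k+1)\ge e^{-b|k|}$ for infinitely many integers $k$. For these $k$, let $\psi_k$ be the function $e^{-b|z-k|}$ divided by its norm in $L_2(P)$. That norm is at least $e^{-b-b|k|/2}$. Hence $\psi_k\to0$ locally uniformly as $|k|\to\infty$, and so weakly in $L_2(P)$. Also

$$e^{-b|v|}\le\psi_k(u+v)/\psi_k(u)\le e^{b|v|}. \tag{12}$$

Under the hypothesis of (a) the construction applies for a large $b$, and (12) gives

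$$\langle\psi_k,K_0\psi_k\rangle\ge (Ee^{-b|v|})^2\,E\psi_k(u)^2\ge\frac{(Ee^{-b|v|})^2}{Ee^{2b|v|}}>0 .$$

Thus $K_0$ is not compact, and $\chi=\infty$.

(b) The average and half-difference of a true pair are independent, with densities $g=f_u*\varphi_{\theta/2}$ and $\varphi_{\theta/2}$. Therefore

$$\chi(F,\theta)=\frac12\iint\frac{g(z)^2\varphi_{\theta/2}(y)^2}{p(z+y)\,p(z-y)}\,dy\,dz. \tag{13}$$

Let $V(z)=\gamma z\sqrt{\ln z}$, which is convex for large $z$. For fixed $a>0$,

$$(f_u*\varphi_a)(z)=e^{-V(z)}z^{\gamma^2a/2+o(1)}\qquad\text{as }z\to\infty.$$

For the upper bound, use the tangent to $V$ at $z$; the mass of $u$ below a fixed point contributes only $O(e^{-cz^2})$. For the lower bound, use $V(z-s)\le V(z)-sV'(z/2)$ on $0\le s\le z/2$. On $|y|\le1$ the integrand in (13) is then $z^{-\gamma^2\theta/2+o(1)}$. The integral diverges when $\gamma^2\theta<2$.

(c) Choose $t<\theta$ and $0<\gamma'<\gamma$ with $\gamma'^2t>2$. By Theorem 3.1 it suffices to show that $\chi(F*\varphi_{\theta-t},t)<\infty$. Apply (13) to this model, for which $g=f_u*\varphi_a$ with $a=\theta-t/2$. The function $\ln p(z)+z^2/(2\theta)$ is convex, so $p(z+y)p(z-y)\ge p(z)^2e^{-y^2/\theta}$. Hence $\chi\le C\int(g/p)^2$.

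Fix a large $z$, and put $b=\gamma'\sqrt{\ln z}$ and $\bar f(y)=e^{by}f_u(y)$. By hypothesis, $\bar f(y+s)\le e^{-s}\bar f(y)$ for $y\ge z/2$ and $s\ge0$. For $y\ge3z/4$, consider

$$(\bar f*\varphi_a)'(y)=\frac1a\int_0^\infty\{\bar f(y+s)-\bar f(y-s)\}\,s\,\varphi_a(s)\,ds .$$

The expression in braces is at most $(e^{-s}-1)\bar f(y)$ for $s\le z/4$, and at most $\bar f(y)$ for $s>z/4$. So the derivative is nonpositive when $z$ is large. Since $e^{by}g(y)=e^{b^2a/2}(\bar f*\varphi_a)(y-ba)$, the function $e^{by}g(y)$ is nonincreasing on $y\ge7z/8$. Consequently

$$p(z)=(g*\varphi_{t/2})(z)\ge g(z)\int_0^{z/8}e^{bs}\varphi_{t/2}(s)\,ds\ge\tfrac12g(z)e^{b^2t/4}.$$

Thus $(g(z)/p(z))^2\le4z^{-\gamma'^2t/2}$, which is integrable at infinity. The left tail is treated in the same way, and $g/p$ is continuous. ∎

**Proof of Theorem 3.2:**

We may assume that the two models have the same $P$. The characteristic functions of their noise terms $v$ and $v'$ are real and analytic on the line, so their zeros are isolated. If they were equal, the laws of $u$ would be equal too. If their squares were equal, they would agree near zero and hence everywhere. So $d=|h_v(\tau)^2-h_{v'}(\tau)^2|>0$ for some $\tau$.

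The functions $\psi_k$ of the preceding proof now exist for every $b>0$. Put

$$\kappa_k(z,z')=\cos(\tau(z-z'))\,\psi_k(z)\psi_k(z').$$

By (12) and the exponential moment of the noise, as $b\to0$,

$$E\psi_k(u)^2=1+O(b),\qquad E\kappa_k(\varepsilon_{11},\varepsilon_{12})=h_v(\tau)^2+O(b),$$

uniformly in $k$. The same holds in the second model, with $v'$ in place of $v$. Fix $b$ so small that the two expectations of $\kappa_k$ differ by at least $d/2$, with the same sign for all $k$.

We have $|\langle\kappa_k,\kappa_l\rangle|\le\langle\psi_k,\psi_l\rangle^2$, and the $\psi_k$ tend weakly to zero. For any $M$ we can therefore choose $M$ indices so that the sum $\kappa$ of the corresponding $\kappa_k$ has $\|\kappa\|^2\le M+1$. Its two expectations differ by at least $Md/2$, and Lemma 3.1 applies. ∎

**Proof of Lemma 3.2:**

Write $N=N_n$ and $S=S_\kappa$. Note that $1\le N\le\sum_k\sqrt{nq_k}\le C\sqrt n$. The ratios $q(z+s)/q(z)$ and $w(z+s)/w(z)$ are at most $e^{B(|s|+1)}$. Uniformly in $n$, $F\in\mathcal T$, $\theta\in\Theta$ and $a\in[\theta_0,4\theta_1]$, it follows that

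$$cw\le w_a\le Cw,\qquad |w_a'|\le Cw,\qquad f_\varepsilon\le Cq,\qquad cN\le nEw(\varepsilon)\le CN. \tag{14}$$

*Mean and variance.* The difference and average of a true pair are independent. By Lemma 3.1,

$$ES=n(1+\theta/\theta_1)^{-1/2}\,Ew_{3\theta_1+\theta/2}(u)=ER(\theta).$$

Since $0\le\kappa\le1$, (14) gives $nE\kappa(\varepsilon_{11},\varepsilon_{12})^2\le CN$. It also gives $n^2\|\kappa\|^2\le C\int(nqw)^2\le CN$ and $\operatorname{Var}R(\theta)\le CN$. Hence $\operatorname{Var}S\le CN$ and

$$E(S-R(\theta))^2\le CN. \tag{15}$$

*Slope.* The function $\sqrt a\,w_a(z)$ is nondecreasing in $a$. For $t\in\Theta$, the logarithmic derivative of each term of $\hat R(t)$ is therefore at most

$$-\frac1{2(\theta_1+t)}+\frac1{4(3\theta_1-t/2)}\le-\frac3{20\theta_1}. \tag{16}$$

*A good event.* Let $\mathcal E$ be the event on which

$$\xi_n\le1,\quad S\ge-N,\quad \sum_jw(\varepsilon_{j1})\ge cN,\quad \sum_{j,s}w(\varepsilon_{js})\le CN,\quad \sum_{j,s}\sqrt{w(\varepsilon_{js})}\le C\sqrt n .$$

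The last sum has mean at most $C\sqrt n\sum_k\sqrt{q_k}$, and all three sums have variance at most $CN$. For suitable constants, Chebyshev's inequality and Assumption 3.5 give $\Pr(\mathcal E^c)\le C(1/N+N/n)\le C/N$.

*Residuals.* Define $\Phi(z)\in L_2(\mathbb R)$ by

$$\Phi(z)(y)=(4\pi\theta_1)^{1/4}\,w_{5\theta_1/2}(y)^{1/2}\,\varphi_{\theta_1}(z-y).$$

Multiplying the Normal densities shows that $\kappa(z,z')=\langle\Phi(z),\Phi(z')\rangle$. Also $\|\Phi'(z)\|^2\le Cw(z)$. With $\mu=\sum_j\{\Phi(\varepsilon_{j1})-\Phi(\varepsilon_{j2})\}$ we have

$$2S=\sum_{j,s}w_{3\theta_1}(\varepsilon_{js})-\|\mu\|^2 .$$

On $\mathcal E$ this gives $\|\mu\|^2\le CN$. Put $\zeta=\sqrt n\,\xi_n$. On $\mathcal E$, replacing errors by residuals moves $\mu$ by at most $C\xi_n\sum_{j,s}\sqrt{w(\varepsilon_{js})}\le C\zeta$. It moves $R(\theta)$ and $\sum_{j,s} w_{3\theta_1}(\varepsilon_{js})$ by at most $C\xi_nN\le C\zeta\sqrt N$. Thus

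$$|\hat S-\hat R(\theta)|\le|S-R(\theta)|+C(\zeta\sqrt N+\zeta^2).$$

By (14), (16) and the definition of $\hat\theta$, on $\mathcal E$ we also have

$$cN|\hat\theta-\theta|\le|\hat R(\hat\theta)-\hat R(\theta)|\le2|\hat S-\hat R(\theta)|.$$

Since $\Theta$ is bounded and $\min(1,\zeta^2/N)\le\zeta/\sqrt N$, it follows that

$$|\hat\theta-\theta|\le C\{|S-R(\theta)|/N+\zeta/\sqrt N\}\quad\text{on }\mathcal E.$$

The lemma follows from (15), $E[\zeta^21_{\mathcal E}]\le C_4$ and the bound on $\Pr(\mathcal E^c)$. ∎

**Proof of Lemma 3.3:**

Put $\rho=\eta/\theta$.

*One interval.* Suppose first that $F$ is supported in $[0,1]$. We show that for small $\rho$,

$$E\big(\sqrt{L_\rho}-\sqrt{L_0}\big)^2\le C\rho^2, \tag{17}$$

where the expectation is under $p^{\otimes2n}$ and the constants depend only on $\theta$.

Let $\pi_0=\int\min_{0\le u\le1}\varphi_\theta(z-u)\,dz>0$. For $u\in[0,1]$ we can write $N(u,\theta)=\pi_0\nu+(1-\pi_0)\nu_u$, with probability measures $\nu$ and $\nu_u$. For real $\psi$ with mean zero,

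$$\langle\psi,K_0\psi\rangle=(1-\pi_0)^2\operatorname{Var}\Big(\int\psi\,d\nu_u\Big)\le(1-\pi_0)^2E\int\psi^2d\nu_u\le(1-\pi_0)\|\psi\|^2 .$$

So $\|K_0^\circ\|\le1-\pi_0$. Next, Mehler's formula gives

$$\sum_r2^{-r}\operatorname{tr}(A_r^*A_r)=\int\frac{p_{1/2}(z,z)}{p(z)}\,dz\le C\int\frac{\max_{u\in[0,1]}e^{-2(z-u)^2/(3\theta)}}{\min_{u\in[0,1]}e^{-(z-u)^2/(2\theta)}}\,dz\le C .$$

The series (10) and its kernel extend analytically to complex $\rho$ with $|\rho|<1/2$. For $|\rho|\le\rho_0=\pi_0/4$, the operator $K_\rho^\circ$ has trace norm at most $C$. Its operator norm is at most $1-\pi_0+2|\rho|\le1-\pi_0/2$. By (11), $\|L_\rho\|_2\le C$ on this disc, for all $n$.

For fixed data, let $M$ be the average of $|L_\rho|$ over the circle $|\rho|=\rho_0$. Then $EM\le C$. Denote derivatives in $\rho$ by dots. Cauchy's formula gives $L_\rho\le C'M$ and $|\ddot L_\rho|\le C'M$ for real $|\rho|\le\rho_0/2$.

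For real $\rho$ of *either sign*, $L_\rho$ is a positive density, so the argument of Glaeser (1963) applies. For real $\rho$ and $s$ with $|\rho|,|s|\le\rho_0/4$,

$$0\le L_{\rho+s}\le L_\rho+s\dot L_\rho+C'Ms^2 .$$

Take $|s|=(\rho_0/4)\sqrt{L_\rho/(C'M)}$, with sign opposite to that of $\dot L_\rho$. This gives $|\dot L_\rho|\le C\sqrt{ML_\rho}$. Hence $|\sqrt{L_\rho}-\sqrt{L_0}|\le C|\rho|\sqrt M$ for $|\rho|\le\rho_0/4$, and (17) follows. By translation, (17) holds for any interval of length one.

*General $F$.* Represent both models with $u_j\sim F$, and with noise correlation $0$ or $\rho$. Give the statistician more information by labelling every record with $\lfloor u_j\rfloor$. The numbers of units carrying each label have the same law in both models. Given these numbers, the groups are independent broken samples, each with $u$ confined to one unit interval.

Squared Hellinger distance is subadditive over independent groups. By (17), it is at most $C\rho^2$ times the expected number of nonempty groups, and this expectation is at most the sum in the lemma. Removing the labels cannot increase the distance, and total variation is at most Hellinger distance. ∎

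**Proof of Theorem 3.3:**

*Upper bounds.* Inequality (7) is Lemma 3.2. Assumption 3.5 gives $E|\hat h(\tau)-h_\varepsilon(\tau)|^2\le C(1+\tau^2)/n$. Assumption 3.4 gives $|h_\varepsilon(\omega_n)|\ge C_1\omega_n^{-\delta}n^{-1/8}$ for large $n$. So, outside an event of probability $O(n^{-1/2})$, $|\hat h(\omega_n)|$ is within a factor of two of $|h_\varepsilon(\omega_n)|$, and then $\theta\in I_n$. The length of $I_n$ is at most $2\ln(4C_2/C_1)/\omega_n^2$. Outside that event, therefore,

$$|\tilde\theta-\theta|\le\min\{|\hat\theta-\theta|,\ C/\omega_n^2\}. \tag{18}$$

Since $N_n\le C\sqrt n$, this proves (8).

By Parseval's identity, $2\pi\|\hat f_u-f_u\|_{L_2}^2$ is at most

$$\int_{|\tau|>\omega_n}|h_u|^2+2n^{1/4}\int_{|\tau|\le\omega_n}|\hat h-h_\varepsilon|^2+2\int_{|\tau|\le\omega_n}|h_u|^2\big(e^{(\tilde\theta-\theta)\tau^2/2}-1\big)^2 .$$

The first term is $O(\omega_n^{1-2\delta})$, and the second has mean $O(n^{-3/4}\omega_n^3)$. The exceptional event contributes $O(n^{-1/4}\omega_n)$ to the mean of the third. When (18) holds, the third is at most $C(\tilde\theta-\theta)^2\int_1^{\omega_n}\tau^{4-2\delta}d\tau$. This integral is $O(\omega_n^{5-2\delta})$ if $\delta<5/2$ and $O(\ell_n)$ otherwise. Together with (8), these bounds give (9).

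*Lower bounds.* Take $\beta$ as known, so that the regressors are ancillary. If two models are within total variation $1/2$ and their targets are at distance $d$, every estimator has mean squared error at least $d^2/8$ at one of them.

Let $f_0$ be the equal mixture of two densities. The first is $\frac12q*\varphi_1$. The second is the symmetrized Gamma density with characteristic function $(1+\tau^2/(2B+2)^2)^{-\delta/2}$, which is $O(e^{-(B+1)|z|})$ by a shift of the contour of Fourier inversion. Hence $f_0/q$ is bounded above and away from zero, and so is $|\tau|^\delta|h_{f_0}(\tau)|$ for large $|\tau|$.

Choose the constants of the classes so that two properties hold. First, $\mathcal T$ contains $f_0*\varphi_\eta$ for all $\eta\le1$. Second, $\mathcal F_u$ contains every density $f$ with $|f-f_0|\le f_0/2$ and $|h_f-h_{f_0}|\le|h_{f_0}|/2$.

For (7), compare $(f_0,\theta_1)$ with $(f_0*\varphi_\eta,\theta_1-\eta)$, where $\eta=c_0N_n^{-1/2}$ and $c_0$ is small. Lemma 3.3 gives the bound.

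The density $f_0*\varphi_\eta$ is not ordinary smooth, so for (8) and (9) we restore its high frequencies. Let $\|J\|_B=\int|J(z)|e^{B|z|}dz$. Then $|f_0*J|\le C\|J\|_Bf_0$ and $|h_J|\le\|J\|_B$. Thus $f_0+f_0*J\in\mathcal F_u$ whenever $J$ is real, $\int J=0$ and $\|J\|_B$ is small.

Let $\lambda_1$ and $\lambda_2$ have smooth, even, compactly supported Fourier transforms with values in $[0,1]$. Choose $h_{\lambda_1}=1$ and $h_{\lambda_2}=0$ on $[-2,2]$, and $h_{\lambda_2}=1$ on $[3,4]$. Put

$$\Omega=\sqrt{D\ln n},\qquad \eta=c_0\{N_n+(\ln n)^2\}^{-1/2},\qquad \Lambda_i(z)=\Omega\,\lambda_i(\Omega z)\,e^{-z^2/2},$$

where $D$ is a large constant and $c_0$ is then chosen small. We have $h_{\Lambda_i}=h_{\lambda_i}(\cdot/\Omega)*\varphi_1$ and $\|\Lambda_i''\|_B\le C\Omega^2$. Define $f_i=f_0+f_0*J_i$, where

$$J_1=\Lambda_1*\varphi_\eta-\Lambda_1=\frac12\int_0^\eta\Lambda_1''*\varphi_a\,da,\qquad J_2=c_0\,\Omega^{-2}\Lambda_2''.$$

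Both kernels integrate to zero, $\|J_1\|_B\le C\eta\Omega^2\le Cc_0D$, and $\|J_2\|_B\le Cc_0$. So $f_1,f_2\in\mathcal F_u$.

With $G_1=1-h_{\Lambda_1}$ and $G_2=(\tau/\Omega)^2h_{\Lambda_2}$,

$$h_{f_1}-h_{f_0}e^{-\eta\tau^2/2}=h_{f_0}(1-e^{-\eta\tau^2/2})\,G_1,\qquad h_{f_2}-h_{f_0}=-c_0h_{f_0}G_2 .$$

Each $G_i$ and its derivative are $O(e^{-\Omega^2/2})$ on $|\tau|\le\Omega$, and $O(1+\tau^2)$ everywhere. By the inequality $\|g\|_{L_1}\le C(\|h_g\|_{L_2}+\|h_g'\|_{L_2})$, the function with transform $G_ie^{-a\tau^2/2}$ has $L_1$ norm $O(e^{-c\Omega^2})$, uniformly for $a\in[\theta_0/2,\theta_1/2]$. Convolution with $f_0$ or with $f_0-f_0*\varphi_\eta$ at most doubles this norm. For large $D$ we conclude that

$$\|(f_1-f_0*\varphi_\eta)*\varphi_a\|_{L_1}+\|(f_2-f_0)*\varphi_a\|_{L_1}=O(n^{-2}).$$

The law of a true pair depends on $f_u$ only through the density $f_u*\varphi_{\theta/2}$ of its average. So, even when the links are observed, $(f_1,\theta_1-\eta)$ is within total variation $O(1/n)$ of $(f_0*\varphi_\eta,\theta_1-\eta)$. Likewise, $(f_2,\theta_1)$ is within $O(1/n)$ of $(f_0,\theta_1)$.

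By Lemma 3.3, the unlinked laws of $(f_0,\theta_1)$ and $(f_1,\theta_1-\eta)$ are therefore within $Cc_0+O(1/n)\le1/2$. Their variances differ by $\eta$, which gives the lower bound matching (8). Their densities satisfy

$$\|f_1-f_0\|_{L_2}^2=\frac1{2\pi}\int|h_{f_0}|^2(1-e^{-\eta\tau^2/2})^2h_{\Lambda_1}^2\ge c\eta^2\int_T^\Omega\tau^{4-2\delta}d\tau\ge c\eta^2\ell_n,$$

which gives the second term of (9). Finally, $h_{\Lambda_2}\ge1/3$ on $[3\Omega,4\Omega]$ for large $n$, so $\|f_2-f_0\|_{L_2}^2\ge c\,\Omega^{1-2\delta}$. This gives the first term of (9), and this comparison remains valid when the links and $\theta$ are known. ∎
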